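\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\st}{\mathcal{S}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\tq}{\tilde{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pd}{\partial}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\bf Optimal and Near-Optimal Timing of Influence\\ in Finite Heterogeneous Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser must place a fixed number of influenced time-slots in a horizon of $T$ slots, in a population of $M$ individuals who mix strong-willed and conformist behavior. Saxena, Kumar, Gupta, Sahasrabudhe and Moharir studied this problem through an O.D.E. When one opinion is stickier than the other, their main theorem covers only $T=o(M)$ and $T=\omega(M)$. We analyze the Markov chain itself, for every $T$, and allow strategies that react to the observed opinions.

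We find the exact condition under which influencing at the end is optimal for all horizons, budgets and initial opinions. It holds on every graph, under a mild assumption that is automatic for large populations with flip probabilities below one. For a well-mixed population in which the favored opinion is the stickier one, we show that a fixed schedule made of an opening burst and a closing burst loses at most $5/\lambda^2$ individuals in expectation against the best adaptive strategy. Here $\lambda>0$ is the probability of strong-willed behavior, and the bound is uniform in $M$, $T$ and the budget. Influencing only at the start and influencing only at the end can both lose a constant fraction of the population.
\end{abstract}

\section{Introduction}

In the voter model \cite{CS,HL}, individuals with binary opinions repeatedly copy their neighbors. Saxena et al.\ \cite{SKGSM} introduced a variant for studying campaigns with a deadline. In their Hybrid $S/C$ model, one of $M$ individuals is updated in each of $T$ time-slots. She ignores her peers with probability $\lambda$ and tends to conform otherwise. Parameters $p$ and $q$ measure how readily she leaves the opinions Yes and No. An advertiser overrides this rule in a fixed number of slots and wants as many Yes opinions as possible at time $T$.

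The main theorem of \cite{SKGSM} concerns the strategies $\st_F$ and $\st_L$ that use the first and the last slots. It is derived for an approximating O.D.E., and for $p\ne q$ it requires $T=o(M)$ or $T=\omega(M)$. This leaves out the case in which each individual reconsiders her opinion a few times. It also does not say what is optimal for the random process, or whether it pays to watch the opinions during the campaign.

We prove three theorems about the random process. In each, the benchmark is the best adaptive strategy that spends the same budget.
\begin{itemize}
\item[--] Theorem \ref{thm:last} gives a necessary and sufficient condition for $\st_L$ to be exactly optimal for all horizons, budgets and initial opinions. The condition always holds if $p\ge q$, and is an explicit inequality in $\lambda$ if $p<q$. The theorem applies to every graph, under a mild assumption on $M$ (Assumption \ref{as:size}).
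\item[--] Theorem \ref{thm:split} treats a well-mixed population with $p<q$. For $\lambda>0$, splitting the budget between the start and the end loses at most $5/\lambda^2$ individuals, whatever $M$ and $T$ are. A separate bound covers $\lambda=0$.
\item[--] Theorem \ref{thm:short} identifies the exactly optimal strategy for $p<q$ on regular networks, when $T/M$ is small compared with the distance from an explicit crossover.
\end{itemize}

The main qualitative conclusion is that the choice is not only between early and late. While No is widespread, early conversions are multiplied by conformity. Once No is rare, they are eroded by spontaneous changes of mind. A good campaign may therefore start, pause and resume.

\subsection{Related Work}

Kumar, Sahasrabudhe and Moharir \cite{KSM} studied purely strong-willed and purely conformist populations, and \cite{SKGSM} introduced the mixture. Gupta, Moharir and Sahasrabudhe \cite{GMS} considered pure conformists ($\lambda=0$) who sample opinions or live on a regular graph. Using an O.D.E., they find for all $T$ that $\st_L$ is optimal if $p>q$ and $\st_F$ is optimal if $p<q$. They leave the hub and spoke graph open. Theorem \ref{thm:last} settles that graph, and every other, for $p\ge q$ and a budget spent in full. The idea of exchanging two adjacent slots appears in \cite{SKGSM}; we apply it to transition operators.

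Other work on finite horizons asks which nodes to target \cite{BRS}, or how to allocate advertising in linear consensus dynamics, where optimal campaigns come in waves \cite{Eshghi}. Budget allocation in a voter model is posed as a Markov decision process in \cite{RRS}.

Submodularity is a standard tool in influence maximization \cite{KKT}, and is known for the fixation probability of the biased voter process \cite{DKPT}. In continuous time, properties like our Lemma \ref{lem:cone} follow from duality with the ancestral selection graph \cite{KN}. We give a direct proof for slotted time.

General mean-field theory for Markov decision processes \cite{GGL} gives asymptotic optimality for bounded $T/M$. The Taylor expansion in our appendix is the usual route to $O(1/M)$ mean-field errors; see \cite{Gast}. What makes it sufficient here is a convex value function, which bounds all adaptive strategies through Jensen's inequality.

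\subsection{Organization}

Section \ref{sec:setting} describes the model, and Section \ref{sec:prelim} collects definitions and a verification lemma. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:conc} lists what remains open. The appendix bounds the mean-field error.

\section{Setting}\label{sec:setting}

There are $M\ge2$ individuals. A configuration is a vector $\eta\in\{0,1\}^M$, where $\eta_i=1$ means No and $\eta_i=0$ means Yes. Let $\delta(\eta)=\frac1M\sum_i\eta_i$. We write $\eta(t)$ for the configuration after $t$ slots, $\delta_N(t)=\delta(\eta(t))$, and $N(t)=M\delta_N(t)$.

The network is a stochastic matrix $W$ whose diagonal entries have a common value $w$. Individual $i$ sees the No fraction $\bar\eta_i=\sum_jW_{ij}\eta_j$. Any simple graph without isolated vertices gives such a matrix with $w=0$. The model of \cite{SKGSM} is the \emph{well-mixed} case $W_{ij}=w=1/M$.

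Fix $p,q,\tp,\tq,\lambda\in[0,1]$. In each slot the advertiser first decides whether to influence. Then a uniformly random individual $i$ is updated as follows.
\begin{itemize}
\item[--] With influence, she moves from Yes to No with probability $\tp$, and from No to Yes with probability $\tq$.
\item[--] Without influence, she is strong-willed with probability $\lambda$ and conformist otherwise. The two flip probabilities are then
\[
p\big(\lambda+(1-\lambda)\bar\eta_i\big)\quad\text{and}\quad q\big(\lambda+(1-\lambda)(1-\bar\eta_i)\big).
\]
\end{itemize}
Exactly $B$ of the $T$ slots are influenced, as in the comparisons of \cite{SKGSM}, where $B=bT$. Remark \ref{rem:atmost} discusses unspent budget.

\section{Preliminaries}\label{sec:prelim}

\begin{defi}[Optimal Strategy]
A strategy may base each decision on the whole history and on private randomness. It is \emph{optimal} if it minimizes $\E N(T)$. Its \emph{loss} is the amount by which its $\E N(T)$ exceeds the minimum. It is \emph{uniquely optimal} if every strategy that departs from it with positive probability is strictly worse.
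\end{defi}

\begin{defi}[Influence Strategies]
For $0\le\ell\le B$, the strategy $\st(\ell)$ influences the first $\ell$ and the last $B-\ell$ slots. Thus $\st_F=\st(B)$ and $\st_L=\st(0)$.
\end{defi}

The following assumption is taken from \cite{SKGSM} and is in force throughout.

\begin{assumption}[Rational Influence]
$\tp<\tq$.
\end{assumption}

The next one is used only in Theorem \ref{thm:last}.

\begin{assumption}[Population Size]\label{as:size}
At least one of the following holds:
(a) $M(1-\max\{p,q\})\ge2\lambda\min\{p,q\}$;
(b) $\lambda=1$;
(c) the population is well-mixed and $M(1-\lambda)\ge8$.
\end{assumption}

Condition (a) holds for every $M\ge2$ if $\lambda=0$ or $p+q\le1$, and for all large $M$ if $p,q<1$. In the well-mixed model, every choice of parameters satisfies the assumption for all large $M$.

We use the constants
\[
k=\tp+\tq,\quad a=\frac{\tp}{k},\quad \rho=1-\frac kM,\quad
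\sigma=\lambda\big(p(1-a)-qa\big),\quad \gamma=(1-\lambda)(q-p).
\]
Note that $0\le a<1/2$ and $0<\rho<1$. Put $y(\eta)=\delta(\eta)-a$.

\subsection{Transition Operators}

For a function $V$ of the configuration, let $\pd_iV=V|_{\eta_i=1}-V|_{\eta_i=0}$. If $i$ is updated without influence, the expected change in $\eta_i$ is
\begin{equation}\label{eq:c}
c_i(\eta)=\lambda\big[p(1-\eta_i)-q\eta_i\big]+(1-\lambda)\sum_{j\ne i}W_{ij}\big[p(1-\eta_i)\eta_j-q\eta_i(1-\eta_j)\big],
\end{equation}
and $|c_i(\eta)|$ is her flip probability. The transition operators of an uninfluenced and an influenced slot are
\[
PV=V+\frac1M\sum_ic_i\,\pd_iV,\qquad QV=V+\frac kM\sum_i(a-\eta_i)\,\pd_iV.
\]
In a product of these operators, the leftmost factor is the earliest slot. We have $Qy=\rho y$.

The following is the usual verification argument of dynamic programming. The indices $m$ and $j$ count the uninfluenced and influenced slots that remain.

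\begin{lemma}\label{lem:verify}
Let $V_{m,j}$ be functions with $V_{0,j}=\rho^jy$. Suppose that
\begin{equation}\label{eq:bellman}
PV_{m-1,j}\ge V_{m,j}\quad(m\ge1),\qquad QV_{m,j-1}\ge V_{m,j}\quad(j\ge1)
\end{equation}
at every configuration within Hamming distance $T-m-j$ of $\eta(0)$. Then every strategy satisfies $\E\,\delta_N(T)\ge a+V_{T-B,B}(\eta(0))$. The bound is strict if, with positive probability, the strategy takes an action whose inequality in \eqref{eq:bellman} is strict.
\end{lemma}

\begin{proof}
Let $(m_t,j_t)$ be the counts after $t$ slots. By \eqref{eq:bellman}, $V_{m_t,j_t}(\eta(t))$ is a submartingale, and its final value is $y(\eta(T))$. An action with a strict inequality has a positive expected increment.
\end{proof}

\begin{remark}\label{rem:atmost}
Suppose $Py\ge Qy$ everywhere, as happens if $\tp\le\lambda p$ and $\tq\ge q$. Then the lower bound also holds for strategies that use at most $B$ slots. Indeed, let $j_t$ be the smaller of the remaining budget and $T-t$, and let $m_t=T-t-j_t$. The only new move is an uninfluenced slot when $m=0$, and $PV_{0,j-1}=\rho^{j-1}Py\ge V_{0,j}$. Our optimality and loss statements, apart from uniqueness, then extend to this larger class.
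\end{remark}

\subsection{Mean-Field Recursion}

In the well-mixed case $P\delta=F(\delta)$, where
\[
F(x)=x+\frac{f(x)}M,\qquad f(x)=\lambda p-(\lambda p+\lambda q+\gamma)x+\gamma x^2 .
\]
We write $F^m$ for the $m$-th iterate, and define $\alpha$ and $\beta$ by
\[
f(a+z)=\alpha+\beta z+\gamma z^2,\qquad\text{so that}\quad\alpha=\sigma-\gamma a(1-a).
\]
Suppose $p<q$. Since $\lambda p+\lambda q+\gamma\le2\le M$, the polynomial $F$ has nonnegative coefficients. Hence every $F^m$ is a nondecreasing convex map of $[0,1]$ into itself. If also $\lambda<1$, then
\[
f(x)=\gamma(x-x^*)(x-A),\qquad 0\le x^*<1\le A,
\]
and $\alpha>0$ exactly when $a<x^*$. The linear coefficient of $f$ and the value $f(1)=-\lambda q$ give
\begin{equation}\label{eq:roots}
\gamma(x^*+A)\le2,\qquad \gamma(A-1)\ge\lambda q .
\end{equation}

\section{Main Results and Discussion}\label{sec:results}

\subsection{When Influencing at the End Is Optimal}

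\begin{theorem}\label{thm:last}
Let $W$ be any network and let Assumption \ref{as:size} hold. Consider the condition
\begin{equation}\label{eq:cond}
\lambda\,(p\tq-q\tp)\ \ge\ (1-w)(1-\lambda)(q-p)\,\tq ,
\end{equation}
which holds whenever $p\ge q$.
\begin{enumerate}
\item If \eqref{eq:cond} holds, then $\st_L$ is optimal for all $T$, $B$ and $\eta(0)$. It is uniquely optimal if \eqref{eq:cond} is strict and its left side is positive. If $p=q$ and $\lambda=0$, all strategies are optimal.
\item If \eqref{eq:cond} fails and everyone starts with No, then $\st_F$ is strictly better than $\st_L$ for $T=2$, $B=1$. If also $\lambda q<1$, then from this start $\st_L$ is not optimal for any $0<B<T$.
\end{enumerate}
\end{theorem}

Under Assumption \ref{as:size}, this makes parts (i) and (ii) of \cite[Theorem 1]{SKGSM} exact statements about the finite population. It also removes the restriction on $T$ and extends both parts to arbitrary networks and adaptive strategies. Under \eqref{eq:cond}, observing the opinions is worth nothing to the advertiser.

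The threshold is the same for all simple graphs. For the values
\begin{equation}\label{eq:example}
p=0.4,\quad q=0.8,\quad \tp=0.1,\quad \tq=0.9
\end{equation}
used in the simulations of \cite{SKGSM}, and for $M\ge4$, it is $\lambda\ge9/16$.

\subsection{Splitting the Budget}

Condition \eqref{eq:cond} can fail only if $p<q$. For the well-mixed model, define
\[
\bar x_\ell=a+\rho^\ell(\delta_N(0)-a),\qquad D(\ell)=a+\rho^{B-\ell}\big(F^{T-B}(\bar x_\ell)-a\big).
\]
The number $D(\ell)$ is the mean-field prediction of $\delta_N(T)$ under $\st(\ell)$. Let $\ell^*$ be the largest minimizer of $D$ on $\{0,\dots,B\}$.

\begin{theorem}\label{thm:split}
Let the population be well-mixed and let $p<q$. The following hold for all $M\ge2$, $1\le B\le T$ and $\eta(0)$.
\begin{enumerate}
\item If $\lambda>0$, the loss of $\st(\ell^*)$ is at most $5/\lambda^2$.
\item If $\alpha\le0$, then $\st(\ell^*)=\st_F$.
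\item If $\lambda=0$, then $\alpha\le0$, and the loss of $\st_F$ is at most $\dfrac{112\,q}{(q-p)(1-\bar x_B)^2}$.
\end{enumerate}
\end{theorem}

These losses are numbers of individuals, not fractions. The bound in (iii) is uniform in $M$ and $T$ as long as $1-\delta_N(0)$ or $B/M$ stays bounded away from zero.

For large populations, the length of the opening burst has a closed form.

\begin{proposition}\label{prop:limit}
Let the population be well-mixed, with $p<q$ and $0<\lambda<1$. Let $M\to\infty$ with $B/T\to b\in(0,1)$ and $\delta_N(0)\to x_0$.
\begin{enumerate}
\item Suppose $T/M\to\tau\in(0,\infty)$. Put
\[
\Lambda=\sqrt{\beta^2-4\alpha\gamma},\quad
\theta=\frac2\Lambda\tanh\frac{\Lambda(1-b)\tau}2,\quad
\phi(z)=\frac{z+\theta(\alpha+\beta z/2)}{1-\theta(\gamma z+\beta/2)} .
\]
If $\ell/M\to t$, then under $\st(\ell)$,
\[
\E\,\delta_N(T)\to d(t):=a+e^{-k(b\tau-t)}\phi\big(e^{-kt}(x_0-a)\big).
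\]
The optimal value of $\E\,\delta_N(T)$ tends to $\min_{0\le t\le b\tau}d(t)$. If $\alpha\le0$, then $t=b\tau$ is a minimizer. If $\alpha>0$ and $x_0>a$, the unique minimizer is the point of $[0,b\tau]$ nearest to $k^{-1}\log\big((x_0-a)/z_*\big)$, where
\[
z_*=\frac{\alpha(1-\theta\beta/2)}{\theta\alpha\gamma+\sqrt{\alpha\gamma\,(1-\theta^2\Lambda^2/4)}} .
\]
\item Suppose $T/M\to\infty$. Then $\E\,\delta_N(T)$ tends to $a$ under $\st_L$, to $x^*$ under $\st_F$, and to $\min\{a,x^*\}$ under an optimal strategy.
\end{enumerate}
\end{proposition}

When $\alpha>0$ and $x_0>a$, part (i) gives a simple rule. Influence until the predicted No fraction falls to $a+z_*$, and keep whatever budget is left for the last slots. If
\[
z_*<x_0-a<z_*e^{kb\tau},
\]
both $\st_F$ and $\st_L$ have a loss of order $M$. For example, take \eqref{eq:example} with $\lambda=0.2$, $b=0.4$, $\tau=5$ and $x_0=1$. Then $z_*\approx0.459$, and about a third of the budget is spent at the start. The limiting No fraction is about $0.149$, against $0.159$ for $\st_L$ and $0.174$ for $\st_F$.

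Part (ii) corrects \cite[Theorem 1(iii)(a)]{SKGSM}. As printed, that statement makes $\st_F$ optimal for $p<q$, $T=\omega(M)$ and every $\lambda>0$. In fact $\st_F$ loses $(x^*-a+o(1))M$ individuals whenever $\alpha>0$. For \eqref{eq:example}, this means $\lambda>9/79$.

\subsection{Short Horizons}

On short horizons all strategies give similar results, so a constant bound on the loss says little. Here we can identify the optimum exactly. Define
\[
\omega_{ij}(\eta)=(1-a)\eta_i\eta_j+a(1-\eta_i)(1-\eta_j),\qquad
\Delta(\eta)=\sigma-\frac\gamma M\sum_{i\ne j}W_{ij}\,\omega_{ij}(\eta).
\]
The sum is a weighted count of pairs of neighbors who agree.

\begin{theorem}\label{thm:short}
Let $p<q$ and let $W$ be doubly stochastic, as it is for a regular graph or a well-mixed population. For every budget $B$:
\begin{enumerate}
\item if $\Delta(\eta(0))>8T/M$, then $\st_L$ is uniquely optimal;
\item if $\Delta(\eta(0))<-8T/M$, then $\st_F$ is uniquely optimal.
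\end{enumerate}
\end{theorem}

In the well-mixed case with $\delta_N(0)\to x_0$, we have $\Delta(\eta(0))\to\sigma-\gamma\Omega$, where $\Omega=(1-a)x_0^2+a(1-x_0)^2$. So if $p\tq>q\tp$, the crossover of \cite[Theorem 1(iii)(b)]{SKGSM} is
\[
\lambda^*=\frac{(q-p)\Omega}{(q-p)\Omega+p(1-a)-qa},
\]
which depends on the initial state. For each fixed $\lambda\ne\lambda^*$ and large $M$, Theorem \ref{thm:short} gives exact optimality for horizons up to a constant multiple of $M$.

\begin{remark}
In the Hybrid $C/R$ model of \cite{SKGSM}, an individual conforms with probability $\mu$ and rebels otherwise. For $\mu\ge1/2$, its flip probabilities are those of the present model with parameters $(\mu p,\mu q,(1-\mu)/\mu)$ in place of $(p,q,\lambda)$. Our results apply to it after this substitution.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:last}}

We first compute the effect of exchanging two adjacent slots. Put
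\[
\nu_{ij}=p\big(a+(1-2a)\eta_j\big)+a(q-p)\eta_i(1-\eta_j).
\]
If $p\le q$, then $0\le\nu_{ij}\le1$. In all cases $0\le\omega_{ij}\le1-a$.

\begin{lemma}\label{lem:comm}
For every function $V$,
\begin{equation}\label{eq:comm}
\frac{M^2}k(QP-PQ)V=\sigma\sum_i\pd_iV+\sum_{i\ne j}W_{ij}\Big[(1-\lambda)\nu_{ij}\,\pd_i\pd_jV-\gamma\,\omega_{ij}\,(\pd_iV)|_{\eta_j=0}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Define
\begin{gather*}
RV=\sum_l(a-\eta_l)\pd_lV,\qquad S_iV=[p(1-\eta_i)-q\eta_i]\,\pd_iV,\\
C_{ij}V=[p(1-\eta_i)\eta_j-q\eta_i(1-\eta_j)]\,\pd_iV.
\end{gather*}
With $[X,Y]=XY-YX$, the left side of \eqref{eq:comm} is
\[
\lambda\sum_i[R,S_i]V+(1-\lambda)\sum_{i\ne j}W_{ij}[R,C_{ij}]V.
\]
The $l$-th summand of $R$ involves only coordinate $l$. It commutes with $S_i$ if $l\ne i$, and with $C_{ij}$ if $l\notin\{i,j\}$. We may therefore freeze all other coordinates.

The operator $[R,S_i]$ annihilates constants and sends $\eta_i$ to $p(1-a)-qa$. This gives the first term of \eqref{eq:comm}. Next, $C_{ij}$ annihilates $1$ and $\eta_j$, and
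\begin{align*}
C_{ij}\eta_i&=p\eta_j-q\eta_i+(q-p)\eta_i\eta_j,& C_{ij}(\eta_i\eta_j)&=p(\eta_j-\eta_i\eta_j),\\
R\eta_i&=a-\eta_i,& R(\eta_i\eta_j)&=a(\eta_i+\eta_j)-2\eta_i\eta_j .
\end{align*}
Hence $[R,C_{ij}]$ annihilates $1$ and $\eta_j$, sends $\eta_i$ to $-(q-p)\omega_{ij}$, and sends $\eta_i\eta_j$ to $\nu_{ij}$. In the basis $1,\eta_i,\eta_j,\eta_i\eta_j$, the coefficients of $\eta_i$ and $\eta_i\eta_j$ in $V$ are $(\pd_iV)|_{\eta_j=0}$ and $\pd_i\pd_jV$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let Assumption \ref{as:size} hold, and let $h=P^my$ with $m\ge0$. Then $\pd_ih\ge0$ for all $i$. For $i\ne j$, we have $\pd_i\pd_jh\ge0$ if $p\le q$, and $\pd_i\pd_jh\le0$ if $p\ge q$.
\end{lemma}

\begin{proof}
If $\lambda=1$, then $h$ is an affine function of $\delta$ with slope $(1-(p+q)/M)^m\ge0$, and we are done. Exchanging the names of the opinions exchanges $p$ and $q$ and replaces $P^m\delta(\eta)$ by $1-P^m\delta(\mathbf 1-\eta)$. So we may assume that $p\le q$ and that (a) or (c) holds.

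Let $\mathcal C$ be the set of functions $V$ with all $\pd_iV\ge0$ and all $\pd_i\pd_jV\ge0$. It contains $y$, so it suffices to show that $P\mathcal C\subset\mathcal C$. Write $P=\frac1M\sum_lP_l$, where $P_lV=V+c_l\pd_lV$. For a set $J$, let $\eta^J$ be $\eta$ with the coordinates in $J$ set to $1$. For distinct $i,j,l$, formula \eqref{eq:c} gives
\begin{equation}\label{eq:cder}
0\le\pd_ic_l\le W_{li},\qquad -q-\lambda p\le\pd_ic_i\le0,\qquad \pd_i\pd_jc_l=0,\qquad \pd_i\pd_jc_i=\gamma W_{ij}.
\end{equation}
The discrete product rule then yields
\begin{align}
\pd_iP_lV&=\big[\pd_iV+c_l(\eta^{\{i\}})\,\pd_l\pd_iV\big]+(\pd_ic_l)(\pd_lV)|_{\eta_i=0},\label{eq:d1}\\
\pd_iP_iV&=(1+\pd_ic_i)\,\pd_iV,\label{eq:d2}\\
\pd_i\pd_jP_lV&=\big[\pd_i\pd_jV+c_l(\eta^{\{i,j\}})\,\pd_l\pd_i\pd_jV\big]\notag\\
&\qquad+(\pd_jc_l)(\pd_i\pd_lV)|_{\eta_j=0}+(\pd_ic_l)(\pd_j\pd_lV)|_{\eta_i=0},\notag\\
\pd_i\pd_jP_iV&=(1+\pd_ic_i)|_{\eta_j=1}\,\pd_i\pd_jV+\gamma W_{ij}(\pd_iV)|_{\eta_j=0}.\notag
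\end{align}
Let $V\in\mathcal C$, let $J$ be $\{i\}$ or $\{i,j\}$, and let $\pd_J$ be the corresponding derivative. Each square bracket is an average of $\pd_JV$ at $\eta$ and at $\eta$ with coordinate $l$ flipped. The weight on $\eta$ is $1-|c_l(\eta^J)|$. Dropping nonnegative terms, we obtain
\[
M\,\pd_JPV(\eta)\ge\Big[\sum_{l\notin J}\big(1-|c_l(\eta^J)|\big)+|J|(1-q-\lambda p)\Big]\pd_JV(\eta).
\]
Under (a), we use $|c_l|\le q$, and the coefficient is at least $M(1-q)-2\lambda p\ge0$. Under (c), every configuration satisfies
\[
\sum_l|c_l|\le M\big[\lambda+2(1-\lambda)\delta(1-\delta)\big]\le M(1+\lambda)/2,
\]
and the coefficient is at least $M(1-\lambda)/2-4\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:last}(i)]
Let $\kappa=\sigma-(1-w)(1-a)\gamma$. After division by $k$, condition \eqref{eq:cond} reads $\kappa\ge0$. Apply Lemma \ref{lem:verify} with $V_{m,j}=\rho^jP^my$, the value of $\st_L$. The first inequality in \eqref{eq:bellman} is an equality. The second says that
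\[
G_m:=QP^my-\rho P^my\ge0 .
\]
We have $G_0=0$. Let $m\ge1$.

\emph{Case $p\le q$.} If $V\in\mathcal C$, then $0\le(\pd_iV)|_{\eta_j=0}\le\pd_iV$. So \eqref{eq:comm} gives
\[
(QP-PQ)V\ge\frac{k\kappa}{M^2}\sum_i\pd_iV\ge0 .
\]
Since $Qy=\rho y$,
\begin{equation}\label{eq:tele}
G_m=\sum_{t=0}^{m-1}P^t(QP-PQ)P^{m-1-t}y .
\end{equation}
By Lemma \ref{lem:cone} every term is nonnegative. The term $t=m-1$ shows that $G_m\ge k\kappa/M^2$.

\emph{Case $p\ge q$.} Here $\sigma\ge0$. Let $h=P^my$. Since $\pd_i\pd_jh\le0$, changing the coordinates one at a time gives
\[
h(\eta)+\sum_{i:\,\eta_i=0}\pd_ih(\eta)\ge h(\mathbf 1),\qquad
h(\eta)-\sum_{i:\,\eta_i=1}\pd_ih(\eta)\ge h(\mathbf 0).
\]
Adding these with weights $a$ and $1-a$, we get
\begin{equation}\label{eq:corner}
\frac MkG_m(\eta)=h(\eta)+\sum_i(a-\eta_i)\pd_ih(\eta)\ge a\,h(\mathbf 1)+(1-a)\,h(\mathbf 0).
\end{equation}
Start the uninfluenced chain from $\mathbf 1$ with probability $a$ and from $\mathbf 0$ otherwise. Let $u_i(t)=\E\,\eta_i(t)-a$. Then $u_i(0)=0$, and the right side of \eqref{eq:corner} is $\frac1M\sum_iu_i(m)$. Since
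\[
p(1-\eta_i)\eta_j-q\eta_i(1-\eta_j)=q(\eta_j-\eta_i)+(p-q)(1-\eta_i)\eta_j\ge q(\eta_j-\eta_i),
\]
formula \eqref{eq:c} gives
\[
u_i(t+1)\ge\frac\sigma M+\Big(1-\frac{\lambda(p+q)+(1-\lambda)q}M\Big)u_i(t)+\frac{(1-\lambda)q}M\sum_jW_{ij}u_j(t).
\]
All coefficients are nonnegative. By induction $u_i(t)\ge\sigma/M$ for $t\ge1$, so $G_m\ge k\sigma/M^2\ge0$.

In both cases $\st_L$ is optimal. If $\kappa>0$ and $\sigma>0$, then $G_m>0$ for all $m\ge1$, which gives uniqueness. Finally, let $p=q$ and $\lambda=0$. Then $P$ preserves affine functions of $\eta$, and \eqref{eq:comm} vanishes on them. So $G_m=0$ by \eqref{eq:tele}, and the submartingale in Lemma \ref{lem:verify} is a martingale under every strategy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:last}(ii)]
By \eqref{eq:comm}, $(QP-PQ)y(\mathbf 1)=k\kappa/M^2<0$, which is the first claim. If $\lambda q<1$, then under $\st_L$ the configuration is still $\mathbf 1$ after $T-B-1$ slots with positive probability. On this event, exchange the next two slots. This changes the conditional mean of $\delta_N(T)$ by $\rho^{B-1}k\kappa/M^2<0$.
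\end{proof}

\subsection{Proof of Theorem \ref{thm:split}}

We let the opening burst have a non-integer length. The resulting mean-field value turns out to be convex in the state, and so it bounds every adaptive strategy.

Let $K=[-a,1-a]$ and $\Gamma(z)=F(a+z)-a$. Then $\Gamma$ is a nondecreasing convex map of $K$ into itself. For $v\ge1$, define
\[
\Gamma_v(z)=v\,\Gamma(z/v)=z+\frac{\alpha v+\beta z+\gamma z^2/v}M .
\]
This is a nondecreasing map of $vK$ into itself, with iterates $\Gamma_v^m(z)=v\Gamma^m(z/v)$. For $1\le u\le v$ we have $uK\subset vK$ and
\begin{equation}\label{eq:diff}
\Gamma_v(z)-\Gamma_u(z)=\frac{v-u}M\Big(\alpha-\frac{\gamma z^2}{uv}\Big).
\end{equation}
For $z\in K$, put
\[
U_{m,j}(z)=\rho^j\min_{1\le v\le\rho^{-j}}\Gamma_v^m(z).
\]

\begin{lemma}\label{lem:U}
Each $U_{m,j}$ is convex on $K$, and $U_{0,j}(z)=\rho^jz$. Moreover,
\[
U_{m-1,j}(\Gamma(z))\ge U_{m,j}(z)\quad(m\ge1),\qquad U_{m,j-1}(\rho z)\ge U_{m,j}(z)\quad(j\ge1).
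\]
\end{lemma}

\begin{proof}
The function $(z,v)\mapsto v\Gamma^m(z/v)$ is the perspective of a convex function, so it is jointly convex. Minimizing over an interval of $v$ preserves convexity in $z$. The formula for $U_{0,j}$ is immediate. The second inequality follows from $\rho^{j-1}\Gamma_v^m(\rho z)=\rho^j\Gamma^m_{v/\rho}(z)$.

For the first inequality, let $z'=\Gamma(z)$ and $v\ge1$. It suffices to find $u\in[1,v]$ with
\begin{equation}\label{eq:two}
\Gamma_u(z)\le z'\qquad\text{and}\qquad\Gamma_u^{m-1}(z')\le\Gamma_v^{m-1}(z'),
\end{equation}
because then $\Gamma_u^m(z)\le\Gamma_v^{m-1}(z')$. By \eqref{eq:diff} and monotonicity, $u=v$ works if $\alpha\le0$, and $u=1$ works if $\alpha>0=\gamma$.

Now let $\alpha,\gamma>0$ and $s=\sqrt{\alpha/\gamma}$. Since $s^2=(x^*-a)(A-a)$, we have $0<x^*-a<s$. For $\xi\in K$, the point $\Gamma(\xi)$ lies between $\xi$ and the fixed point $x^*-a$. Therefore
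\begin{equation}\label{eq:inv}
|\Gamma(\xi)|\le\max\{|\xi|,s\}.
\end{equation}
Let $u$ be the point of $[1,v]$ nearest to $|z'|/s$.

The first part of \eqref{eq:two} is trivial if $u=1$. If $u>1$, then $|z'|\ge su>s$, so $|z|\ge|z'|\ge su$ by \eqref{eq:inv}. Thus $\gamma z^2/u\ge\alpha$, and \eqref{eq:diff} gives $\Gamma_u(z)\le\Gamma_1(z)=z'$.

The second part is trivial if $u=v$. If $u<v$, then $|z'|\le su$. By \eqref{eq:inv}, all the points $z_t=u\Gamma^t(z'/u)=\Gamma_u^t(z')$ satisfy $|z_t|\le su$. Thus $\gamma z_t^2/(uv)\le\alpha$, and \eqref{eq:diff} gives $z_{t+1}\le\Gamma_v(z_t)$. Since $\Gamma_v$ is nondecreasing, induction gives $z_t\le\Gamma_v^t(z')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
We have $Py=\Gamma(y)$ and $Qy=\rho y$. By Lemma \ref{lem:U} and Jensen's inequality, the functions $V_{m,j}=U_{m,j}\circ y$ satisfy \eqref{eq:bellman}. Put $m=T-B$ and $z_0=\delta_N(0)-a$. Then every strategy satisfies
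\begin{equation}\label{eq:lower}
\E\,\delta_N(T)\ge a+U_{m,B}(z_0).
\end{equation}

Note that $D(\ell)=a+\rho^B\Gamma_v^m(z_0)$ for $v=\rho^{-\ell}$. Let $u$ attain the minimum in $U_{m,B}(z_0)$, and let $v=\rho^{-\ell}$ be the smallest number of this form with $v\ge u$. Then $\ell\le B$ and $v-u\le(1-\rho)\rho^{-B}$. By convexity,
\[
v\Gamma^m(z_0/v)\le u\Gamma^m(z_0/u)+(v-u)\Gamma^m(0).
\]
Since $\Gamma^m(0)\le1-a$ and $(1-\rho)(1-a)=\tq/M$, we obtain
\begin{equation}\label{eq:round}
D(\ell^*)\le a+U_{m,B}(z_0)+1/M .
\end{equation}
By \eqref{eq:lower}, \eqref{eq:round} and Lemma \ref{lem:bias}(i) in the appendix, the loss of $\st(\ell^*)$ is at most $1+5(1-\lambda)/\lambda^2\le5/\lambda^2$. This proves (i).

If $\alpha\le0$, then $\Gamma_v^m(z_0)$ is nonincreasing in $v$, by \eqref{eq:diff} and monotonicity. So $\ell^*=B$ and $D(B)=a+U_{m,B}(z_0)$, which proves (ii). If $\lambda=0$, then $\alpha=-\gamma a(1-a)\le0$, and (iii) follows from \eqref{eq:lower} and Lemma \ref{lem:bias}(ii).
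\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}

\begin{proof}
By Lemma \ref{lem:bias}, $\E\,\delta_N(T)=D(\ell)+O(1/M)$ under $\st(\ell)$, uniformly in $\ell$ and $T$. By Theorem \ref{thm:split}, the optimal value is $\min_\ell D(\ell)+O(1/M)$. So it is enough to study $D$.

(i) The map $\Gamma$ is an Euler step of size $1/M$ for $\dot z=\alpha+\beta z+\gamma z^2$. Hence $\Gamma^{T-B}$ converges uniformly on $K$ to the flow of this equation at time $(1-b)\tau$. That flow is the M\"obius map with matrix
\[
e^{(1-b)\tau H},\qquad H=\begin{pmatrix}\beta/2&\alpha\\-\gamma&-\beta/2\end{pmatrix}.
\]
Here $\Lambda=\gamma(A-x^*)>0$ and $H^2=(\Lambda/2)^2I$. So the matrix is a multiple of $I+\theta H$, and the flow is $\phi$. This proves both limits. The claim for $\alpha\le0$ follows from Theorem \ref{thm:split}(ii).

For $z\le A-a$, we have $\gamma z+\beta/2\le\Lambda/2<1/\theta$. So $n(z)=1-\theta(\gamma z+\beta/2)$ is positive there. Put
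\[
r(z)=\alpha(1-\theta\beta/2)-2\theta\alpha\gamma z-\gamma(1+\theta\beta/2)z^2 .
\]
Direct calculation gives
\[
\phi(z)-z\phi'(z)=\frac{\theta\,r(z)}{n(z)^2},\qquad \alpha-\gamma z\phi(z)=\frac{r(z)}{n(z)} .
\]
With $z=e^{-kt}(x_0-a)$, we have $d'(t)=ke^{-k(b\tau-t)}(\phi(z)-z\phi'(z))$. Hence $d'(t)$ has the sign of $\alpha-\gamma z\phi(z)$.

Let $\alpha>0$, so that $\beta<0$. On $[0,A-a]$ the function $\phi$ is positive and increasing. So $\gamma z\phi(z)$ increases strictly from $0$ to $\gamma(A-a)^2>\alpha$. It equals $\alpha$ at exactly one point, which is the smallest positive root of $r$. Solving $r(z)=0$ as a quadratic in $1/z$ shows that this root is $z_*$. For $x_0>a$, the function $d$ therefore decreases strictly while $z>z_*$ and increases strictly afterwards.

(ii) We have $F(x)-x^*=(x-x^*)(1-\gamma(A-x)/M)$. By \eqref{eq:roots}, the last factor lies in $[0,1-\lambda q/M]$ for $x\in[0,1]$. So $F^{T-B}\to x^*$ uniformly, and
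\[
D(\ell)=a+\rho^{B-\ell}(x^*-a)+o(1)
\]
uniformly in $\ell$. Since $\rho^B\to0$, the three limits follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:short}}

\begin{proof}
Since $|\sigma|\le\lambda$ and $0\le\gamma\le1-\lambda$, we have $|\Delta|\le1$. So either hypothesis implies $T<M/8$.

Let $V$ be obtained from $y$ by applying $t\le T$ operators, each equal to $P$ or $Q$. We claim that
\begin{equation}\label{eq:flat}
|M\pd_iV-1|\le2t/M\qquad\text{for all $i$ and $\eta$.}
\end{equation}
This holds for $t=0$. Suppose that all $M\pd_iV$ lie in $[1-\epsilon,1+\epsilon]$, with $\epsilon\le1$. The bracket in \eqref{eq:d1} is an average of values of $\pd_iV$, and $|1+\pd_ic_i|\le1$ in \eqref{eq:d2}. Using \eqref{eq:cder} and $\sum_lW_{li}=1$, we get
\[
\frac{(M-1)(1-\epsilon)-(1+\epsilon)}M\le M\pd_iPV\le\Big(1+\frac1M\Big)(1+\epsilon).
\]
So $\epsilon$ grows by at most $2/M$. The same holds for $Q$, which is $P$ with parameters $(\tp,\tq,1)$ in place of $(p,q,\lambda)$. This proves \eqref{eq:flat}.

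With $\epsilon=2T/M$, it follows that $|M\pd_i\pd_jV|\le2\epsilon$. By \eqref{eq:comm},
\[
\Big|\frac{M^2}k(QP-PQ)V(\eta)-\Delta(\eta)\Big|\le\lambda\epsilon+3(1-\lambda)\epsilon\le\frac{6T}M .
\]
As $W$ is doubly stochastic, flipping one opinion changes $\Delta$ by at most $2/M$. Hence $(QP-PQ)V$ has the strict sign of $\Delta(\eta(0))$ at every configuration within distance $T$ of $\eta(0)$.

In case (i), take $V_{m,j}=P^mQ^jy$. Then $PV_{m-1,j}=V_{m,j}$, and
\[
QV_{m,j-1}-V_{m,j}=\sum_{t=0}^{m-1}P^t(QP-PQ)P^{m-1-t}Q^{j-1}y .
\]
In case (ii), take $V_{m,j}=Q^jP^my$. Then $QV_{m,j-1}=V_{m,j}$, and
\[
PV_{m-1,j}-V_{m,j}=-\sum_{t=0}^{j-1}Q^t(QP-PQ)Q^{j-1-t}P^{m-1}y .
\]
Within distance $T-m-j$ of $\eta(0)$, the relevant right side is positive when $m,j\ge1$, and zero when the sum is empty. Lemma \ref{lem:verify} completes the proof.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

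Under a mild assumption on the population size, one inequality decides whether influencing at the end is always optimal, and it is the same for every simple graph. In a well-mixed population with $p<q$ and $\lambda>0$, two bursts fixed in advance come within a constant number of individuals of the best adaptive campaign, for every horizon.

When \eqref{eq:cond} fails, we have identified the exact optimum only for the short horizons of Theorem \ref{thm:short}, and we have no counterpart of Theorem \ref{thm:split} for sparse networks. We also do not know whether Assumption \ref{as:size} can be dropped, or the best dependence on $\lambda$ in Theorem \ref{thm:split}. Populations dominated by rebels are not covered by our results.

\section*{Appendix: Mean-Field Error for All Horizons}

\begin{lemma}\label{lem:bias}
Let the population be well-mixed and let $p<q$. Under $\st(\ell)$, we have $\E\,\delta_N(T)\ge D(\ell)$. Moreover:
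\begin{enumerate}
\item if $\lambda>0$, then $\E\,\delta_N(T)\le D(\ell)+\dfrac{5(1-\lambda)}{\lambda^2M}$;
\item if $\lambda=0$ and $\ell=B\ge1$, then $\E\,\delta_N(T)\le D(B)+\dfrac{112\,q}{(q-p)(1-\bar x_B)^2M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=T-B$, $\Phi_j=F^j$, and $X_t=\delta_N(\ell+t)$ for $0\le t\le m$. Then $\E X_0=\bar x_\ell$ and
\[
\E\,\delta_N(T)-D(\ell)=\rho^{B-\ell}\big(\E X_m-\Phi_m(\bar x_\ell)\big).
\]
This is nonnegative by Jensen's inequality and the monotonicity of $F$. It is zero if $\lambda=1$, since $F$ is then affine. Assume $\lambda<1$, so that $\gamma>0$. Each $\Phi_j$ has nonnegative coefficients, fixes $A$, and maps $[0,A)$ into itself.

\emph{Derivatives.} For $x\in[0,A)$, put $g(x)=1+\gamma(x-x^*)/M$. By \eqref{eq:roots}, $0<g(x)\le2$. We have $A-F(x)=(A-x)g(x)$ and $F'(x)=g(x)-\gamma(A-x)/M$. Hence
\[
\frac{F'(x)}{A-F(x)}\le\frac1{A-x}-\frac\gamma{2M}.
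\]
Apply this at $\Phi_j(x)$, multiply by $\Phi_j'(x)$, and sum over $j$. The sum telescopes and gives $\sum_{j\ge0}\Phi_j'(x)\le2M/(\gamma(A-x))$. Since $\Phi_j''$ is nondecreasing, $\Phi_j''(x)\le\frac2{A-x}\Phi_j'(\frac{x+A}2)$. Therefore
\begin{equation}\label{eq:second}
\sum_{j\ge0}\Phi_j''(x)\le\frac{8M}{\gamma(A-x)^2}.
\end{equation}

\emph{The opening burst.} An influenced slot takes the variance of $\delta_N$ from $v$ to at most $\rho^2v+\tq/M^2$. So $\operatorname{Var}X_0\le\tq/(M^2(1-\rho))\le1/M$. Note that $\bar x_\ell<A$ in both (i) and (ii). The quotient
\[
\frac{\Phi_m(x)-\Phi_m(\bar x_\ell)-\Phi_m'(\bar x_\ell)(x-\bar x_\ell)}{(x-\bar x_\ell)^2}
\]
is a polynomial in $x$ with nonnegative coefficients. On $[0,A]$ it is at most its value at $A$, which is at most $A/(A-\bar x_\ell)^2$. Thus
\begin{equation}\label{eq:burst}
\E\,\Phi_m(X_0)\le\Phi_m(\bar x_\ell)+\frac A{(A-\bar x_\ell)^2M}.
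\end{equation}

\emph{Proof of (i).} Given the past, $X_{t+1}$ has mean $F(X_t)$ and variance at most $q/M^2$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\E[\Phi_j(X_{t+1})\mid X_0,\dots,X_t]\le\Phi_{j+1}(X_t)+\frac q{2M^2}\Phi_j''(1).
\end{equation}
Sum this with $j=m-1-t$, and use \eqref{eq:second} and \eqref{eq:burst}:
\[
M\big(\E X_m-\Phi_m(\bar x_\ell)\big)\le\frac{4q}{\gamma(A-1)^2}+\frac A{(A-1)^2}.
\]
By \eqref{eq:roots}, $1/(A-1)\le\gamma/(\lambda q)\le(1-\lambda)/\lambda$. So the two terms are at most $4(1-\lambda)/\lambda^2$ and $(1-\lambda)/\lambda^2$.

\emph{Proof of (ii).} Now $A=1$ and $\gamma=q-p$. Let $\epsilon=(1-\bar x_B)/4$, so that the claimed error is $7q/(\gamma\epsilon^2M)$. This exceeds $1$ if $\epsilon<1/M$, so assume $\epsilon\ge1/M$.

Let $\zeta$ be the first $t\le m$ with $X_t>1-2\epsilon$, and let $\zeta=m$ if there is none. For $t<\zeta$, both $X_{t+1}$ and $F(X_t)$ are at most $1-\epsilon$. So \eqref{eq:taylor} holds for such $t$ with $\Phi_j''(1-\epsilon)$ in place of $\Phi_j''(1)$. Also $X_m\le\Phi_{m-\zeta}(X_\zeta)+\mathbf 1_{\{\zeta<m\}}$. Summing up to $\zeta$, and using \eqref{eq:second} and \eqref{eq:burst}, we get
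\[
\E X_m-\Phi_m(\bar x_B)\le\frac{4q}{\gamma\epsilon^2M}+\frac1{16\epsilon^2M}+\Pr(\zeta<m).
\]
By Chebyshev's inequality, $\Pr(X_0>1-3\epsilon)\le1/(\epsilon^2M)$. Until absorption, each jump of $MX_t$ is upward with probability $p/(p+q)$. By the gambler's ruin formula, it ever rises by more than $\epsilon M$ with probability at most
\[
(p/q)^{\epsilon M}\le e^{-\gamma\epsilon M/q}\le\frac q{\gamma\epsilon M}.
\]
These two probabilities bound $\Pr(\zeta<m)$. The four error terms add up to at most $7q/(\gamma\epsilon^2M)$.
\end{proof}

\end{document}
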